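\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\prob}{\mathtt{Pr}}
\newcommand{\spr}{\mathtt{spr}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Halt}{\mathcal{H}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}
\newcommand{\ins}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Model Checking Subjective Probability with Perfect Recall\\
Is Undecidable with Three Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model checking of the formula $EF(\prob_i(p)>c)$ in partially observed
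Markov chains with rational probabilities, for an agent $i$ with synchronous perfect
recall. Van der Meyden and Patra showed that this problem is undecidable. We determine
how many hidden states undecidability requires. For every rational $c\in(0,1)$, the
problem is undecidable for a fixed hidden Markov model with three hidden states, whose
transitions emit observations from a large finite alphabet. The initial distribution is
the only input. Three is optimal: the problem is decidable with two hidden states, and
more generally whenever no observation is shared by more than two states. As a
consequence of the construction, emptiness with a strict cutpoint is undecidable for
probabilistic automata with four states, again over a large finite alphabet.
\end{abstract}

\section{Introduction}

A \emph{model checker} takes a finite description of a system and a specification, and
reports whether the system meets the specification. When the system contains agents that
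see only part of its state, the specification may refer to what these agents know. For
agents that remember all their observations, the logic of knowledge and linear time,
without common knowledge, has a decidable model checking problem~\cite{MS99}.

In a stochastic system one would also like to refer to the probabilities that the agents
assign to events. This can be done for specifications that look a bounded number of steps
ahead~\cite{HLM11}. Without such a bound, van der Meyden and Patra~\cite{MP} showed that
undecidability sets in at the formula
\[ EF(\prob_i(p)>c), \]
which says that agent $i$ may at some time assign probability greater than $c$ to the
atomic proposition $p$.

Their proof turns a probabilistic automaton into a hidden Markov model. The agent sees the
letters, and the state of the automaton is hidden from it. This raises the question of how
large the hidden part has to be, since one might hope to verify systems in which the agent
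is uncertain about very little. Van der Meyden and Patra record a bound of $25$ states, due
to Hirvensalo~\cite{Hir07}. Rote~\cite{Rote} has since lowered the bound for probabilistic
automata to $7$, and to $6$ if states may carry fractional outputs. Results on other models,
which we review in Section~\ref{sec:background}, lead to five hidden states, or to four
states per observation if a visible finite control is allowed.

In this paper we show that the exact answer is three. For each rational threshold
$c\in(0,1)$ there is a fixed hidden Markov model with three hidden states for which the
formula above is undecidable, given the initial distribution (Theorem~\ref{thm:three}).
The model emits observations on its transitions. Its alphabet is finite, but we make no
attempt to keep it small. With two hidden states the problem is decidable, even in the
presence of a visible finite control (Theorem~\ref{thm:two}). The second result is
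elementary, and most of the paper is devoted to the first.

Section~\ref{sec:prelim} fixes the semantics and describes the obstacles to working with
three states. Section~\ref{sec:machines} contains the construction. It simulates a counter
machine by continued fraction steps on power series, then by M\"obius transformations of a
real number, and finally by nonnegative $3\times3$ matrices. Section~\ref{sec:results}
derives the results on model checking and compares them with earlier work.
Section~\ref{sec:concl} lists some questions that remain.

\section{Probabilistic Knowledge}\label{sec:prelim}

We use the framework of~\cite{MP}. Only one agent and one formula are needed, so we recall
just the part of the semantics that concerns them.

\subsection{Partially Observed Markov Chains}

A \emph{partially observed discrete-time Markov chain} (PO-DTMC) is a tuple
$M=(S,PI,PT,O_i,\pi)$. Here $S$ is a finite set of states, $PI$ is an initial distribution,
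$PT$ is a stochastic matrix, $O_i(s)$ is the observation of agent $i$ in state $s$, and
$\pi(s)$ is the set of atomic propositions true at $s$. All probabilities are rational. A
\emph{path} is a sequence $s_0\ldots s_m$ of positive probability. The \emph{width} of $M$
is the largest number of states that have the same observation.

Under synchronous perfect recall, the value of $\prob_i(p)$ at the end of a path
$s_0\ldots s_m$ is the probability that $p$ holds at time $m$, conditional on the
observations up to that time being $O_i(s_0)\ldots O_i(s_m)$. We have
\[ M\models^\spr EF(\prob_i(p)>c) \]
when every state $s_0$ with $PI(s_0)>0$ begins some path at whose end this value exceeds $c$.

\subsection{Hidden Markov Models}

A \emph{hidden Markov model} with hidden states $0,\ldots,d-1$ consists of a finite alphabet
$\Sigma$, nonnegative rational $d\times d$ matrices $A(\sigma)$ for $\sigma\in\Sigma$ whose
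sum is stochastic, and a set $F$ of hidden states. The entry $A(\sigma)(j,k)$ is the
probability, in hidden state $j$, of emitting $\sigma$ and moving to $k$.

Fix a letter $\#\in\Sigma$. Each distribution $\nu$ on the hidden states gives a PO-DTMC
$M_\nu$ with states $(j,\sigma)$, in which
\[ PI(j,\#)=\nu(j),\qquad PT((j,\sigma),(k,\sigma'))=A(\sigma')(j,k),\qquad
   O_i(j,\sigma)=\sigma, \]
and $p$ holds at $(j,\sigma)$ just when $j\in F$. This chain has width $d$. Summing over
paths shows that, after the observations $\#\sigma_1\ldots\sigma_m$, the agent's distribution
on hidden states is the normalization of the row vector $\nu A(\sigma_1)\cdots A(\sigma_m)$.
Let $f_c$ be the column vector with entries $1-c$ on $F$ and $-c$ elsewhere. Then
\begin{equation}\label{eq:test}
 \nu A(\sigma_1)\cdots A(\sigma_m)\,f_c>0
\end{equation}
holds if and only if these observations are possible and lead to $\prob_i(p)>c$.

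A probabilistic automaton corresponds to the special case in which each matrix
$|\Sigma|\cdot A(\sigma)$ is stochastic. Apart from the first observation, which carries no
information, the chains constructed in~\cite{MP} are of this form.

\subsection{Discussion}

Three features of~\eqref{eq:test} make it hard to encode a computation when $d=3$.

\textbf{The inequality is strict.} A reduction that tests an exact equality may let incorrect
computations come arbitrarily close to its target. Here the target is an open set, and
incorrect computations must stay out of it.

\textbf{The matrices are nonnegative.} Negative entries can be removed by Turakainen's
method~\cite{Tur69}, but this adds at least one state.

\textbf{There is no control state.} The matrices may be multiplied in any order. The same
three coordinates must hold the data, hold the program counter, and record that an
instruction has been executed out of turn.

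\section{Relating Counters to Matrices}\label{sec:machines}

A \emph{counter machine} is a finite directed graph with distinguished nodes $\qin$ and
$\qout$, operating on one positive integer $n$. Each edge is labelled $\op{mul}_k$,
$\op{div}_k$ or $\op{ndiv}_k$, where $k\in\{2,3\}$. The first replaces $n$ by $kn$. The second
is enabled when $k\mid n$, and replaces $n$ by $n/k$. The third is enabled when $k\nmid n$,
and leaves $n$ unchanged. We fix a counter machine for which
\[ \Halt=\{\,n \mid (\qout,n)\text{ is reachable from }(\qin,1)\,\} \]
is a complete recursively enumerable set. To obtain one, take a two-counter machine whose
halting set is complete~\cite[Chapter~14]{Minsky}, and make it empty its counters before it
halts. Represent counter values $a,b$ by $2^a3^b$. Then reverse all edges, exchanging
$\op{mul}_k$ with $\op{div}_k$.

\subsection{From Counters to Power Series}

By a \emph{series} we mean a rational function $h\in\Rat(z)$ with $h(0)=1$. A series $h\neq1$
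can be written in exactly one way as
\[ h=1+\frac{\beta z^a}{g}, \]
where $\beta\neq0$ is rational, $a\geq1$, and $g$ is a series. We call $\beta$ the \emph{lead}
of $h$. It is the coefficient of the first nonconstant term in the expansion of $h$. We use
three kinds of instruction, each enabled only when the lead is $\beta$:
\begin{itemize}
\item $\ins{\beta,\mu}$ replaces $h$ by $g+\mu z^a$;
\item $\ins{\beta,\mu}_k$ does the same, but also requires $k\nmid a$;
\item $\ins{\beta,\mu,\gamma}$, called a \emph{guess}, replaces $h$ by $g+\mu z^a-\gamma z^b$,
      for any integer $b\geq1$.
\end{itemize}
The passage from $h$ to $g$ is one step of the continued fraction expansion of Leighton and
Scott~\cite{LS39}. The added term $\mu z^a$ retains a copy of the exponent that has just been
read. The use of guesses was suggested by the folding of continued fractions~\cite{PS92},
where adding a distant monomial causes earlier partial quotients to reappear.

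We represent the counter value $n$ by $1+z^n$. To multiply or divide, we guess a second
exponent and then check it, using a cancellation that occurs only for the right guess. Put
\[ \op{triple}=\ins{-2,-2}\,\ins{-2,2}\,\ins{4,-4}, \]
and associate the following sequences, executed from left to right, with the counter operations:
\[
\begin{array}{ll}
\op{mul}_2: & \ins{1,-2,8}\ \op{triple}\ \ins{-8,2}\,\ins{2,0}\,\ins{-1,0}\\[2pt]
\op{mul}_3: & \ins{1,-2,8}\ \op{triple}\ \ins{-8,1,2}\,\ins{1,1}\\[2pt]
\op{div}_3: & \ins{1,-8,2}\ \op{triple}\ \ins{-8,0}\,\ins{2,1}\\[2pt]
\op{div}_2: & \ins{1,-8,2}\,\ins{-2,4}\,\ins{16,0}\,\ins{4,1}\\[2pt]
\op{ndiv}_k: & \ins{1,1}_k .
\end{array}
\]
The \emph{series machine} is obtained by replacing each edge of the counter machine by a path,
through new nodes, that carries the corresponding sequence. It starts from $(\qin,1+z)$.

\begin{lemma}\label{lem:series}
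The series machine has the following properties.
\begin{enumerate}
\item The series reachable at $\qout$ are exactly the $1+z^n$ with $n\in\Halt$.
\item Every series reachable at the source of a guess $\ins{\beta,\mu,\gamma}$ has lead $\beta$.
\item Every reachable series has the form $1+\beta'z^a/g$, where $\beta'$ belongs to a fixed
finite set of nonzero rationals, and $g(1/t)=1+O(1/t)$ as $t\to\infty$, uniformly over all
reachable series.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each sequence, started on $1+z^n$, implements its operation exactly. This is
immediate for $\op{ndiv}_k$. The other four begin with a guess that produces
\[ h_0=1-2z^a-8z^m. \]
For a multiplication, $a=n$ and $m\geq1$ is arbitrary. For a division, $m=n$ and $a\geq1$ is
arbitrary. Write $u=z^a$.

Consider $\op{triple}$ on $h_0$. The lead of $h_0$ is $-2$, $-10$ or $-8$ according as $m>a$,
$m=a$ or $m<a$. So the first instruction is enabled just when $m>a$. Then $h_0=1-2u(1+4w)$
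with $w=z^{m-a}$, and the result is
\[ h_1=\frac1{1+4w}-2u=1-2u-\frac{4w}{1+4w}. \]
The lead of $h_1$ is $-2$ if $m>2a$, and is $-6$ or $-4$ otherwise. If $m>2a$, put
$v=z^{m-2a}$. Then $w=uv$ and $h_1=1-2u(1+2v+4uv)/(1+4uv)$, so the second instruction gives
\[ h_2=\frac{1+4uv}{1+2v+4uv}+2u=1+2u-\frac{2v}{1+2v+4uv}. \]
If $v\neq u$, the lead of $h_2$ is $\pm2$ and the third instruction is disabled. If $v=u$, then
$h_2=1+4u^2(1+2u)/(1+2u+4u^2)$, and the third instruction gives
\[ h_3=\frac{1+2u+4u^2}{1+2u}-4u^2=1-\frac{8u^3}{1+2u}. \]
Thus $\op{triple}$ can be completed if and only if $m=3a$, and it then produces $h_3$.

From $h_3$, the rest of $\op{mul}_2$ produces in turn $1+2u+2u^3$, then $1/(1+u^2)$, and then
$1+u^2$. The rest of $\op{div}_3$ produces $1+2u$ and then $1+u$. In $\op{mul}_3$, the second
guess produces $1+2u+u^3-2z^b$. This has lead $\pm2$ unless $b=a$, in which case it is $1+u^3$.
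Only in that case is $\ins{1,1}$ enabled, and it leaves the series unchanged.

In $\op{div}_2$, the instruction $\ins{-2,4}$ requires $m>a$, and takes $h_0$ to
$1+4u-4w/(1+4w)$. This has lead $\pm4$ unless $m=2a$, in which case it is $1+16u^2/(1+4u)$.
The last two instructions then produce $1+4u$ and $1+u$.

This proves~(1). Guesses are applied only to series $1+z^n$ and to $h_3$, which gives~(2).
For~(3), every series met above is different from $1$, and is obtained by substituting powers
of $z$ into one of finitely many fixed rational expressions. Hence there is a constant $K$ such
that $h-1$ is always a quotient of two nonzero integer polynomials, in each of which the
absolute values of the coefficients sum to at most $K$. The lowest coefficient of such a
polynomial has finitely many possible values. Its value at $1/t$ is that of its lowest term,
multiplied by a factor within $K/t$ of $1$.
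\end{proof}

\subsection{From Power Series to Real Numbers}

We next substitute a small number for $z$. A \emph{scaling machine} with integer base $t>9$ is
a finite directed graph operating on one positive real number $\xi$. At any node it may multiply
or divide $\xi$ by $t$, any number of times. Its edges are of two kinds.
\begin{itemize}
\item A \emph{zoom} is labelled by a M\"obius transformation $B$, with rational coefficients,
that maps an open interval $J\subseteq(1/3,3)$ onto $(0,\infty)$. It is enabled when $\xi\in J$,
and replaces $\xi$ by $B(\xi)$.
\item A \emph{subtraction} is labelled by $\kappa\in\{4,16\}$. It is enabled when $\xi>\kappa$,
and replaces $\xi$ by $\xi-\kappa$.
\end{itemize}
A node is \emph{low} if it is the target of a subtraction, and \emph{high} otherwise. We require
that zooms end at high nodes and that subtractions start at high nodes. The machine is
\emph{tame} from a given configuration if every reachable value lies in $t^{\Int}\cdot(1/3,3)$.

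\begin{propn}\label{prop:scaling}
There is a number $N$ such that, for every sufficiently large integer $T$, there is a scaling
machine with $N$ nodes and base $t=T^3$ that has high nodes $\qin,\qout$ and the following
property. Put
\[ \xi_n=\frac{1+Tt^{-n}}{1-Tt^{-n}}\qquad(n\geq1). \]
From $(\qin,\xi_1)$ the machine is tame, and the values reachable at $\qout$ are exactly the
numbers $t^j\xi_n$ with $j\in\Int$ and $n\in\Halt$.
\end{propn}

\begin{proof}
It is convenient to give each node its own coordinate $x$, ranging over an interval. There are
three sorts of node:
\begin{itemize}
\item the nodes of the series machine, with interval $(-1/T,1/T)$;
\item for each edge $e$ of the series machine, nodes $(e,j)$ for $j\in\Int/6\Int$, with interval
      $(-T,T)$;
\item for each guess $e$, nodes $e^+$ and $e^-$, with interval $(0,\infty)$.
\end{itemize}
On an interval $(-r,r)$, the coordinate $x$ stands for the value $\xi=(r+x)/(r-x)$. On
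$(0,\infty)$ we take $\xi=x$.

Let $e$ be an edge from $q$ to $q'$ with parameters $\beta,\mu$, and possibly $\gamma$. We
introduce the following edges. The last column describes the preimage of the interval of the
target node.
\[
\begin{array}{llll}
\text{instruction} & \text{edge} & \text{map} & \text{preimage}\\ \hline
\text{any} & q\to(e,1) & x\mapsto tx/(\beta+\mu x) & x=O(T^{-2})\\
\text{any} & (e,j)\to(e,j+1) & x\mapsto tx & |x|<T^{-2}\\
\text{not a guess} & (e,j)\to q' & x\mapsto 1/x-1 & x=1+O(1/T)\\
\text{guess} & (e,j)\to e^+ & x\mapsto 2/x-1 & 0<x<2\\
\text{guess} & e^+\to e^- & x\mapsto x-2\gamma & x>2\gamma\\
\text{guess} & e^-\to q' & x\mapsto (x-1)/2 & |x-1|<2/T
\end{array}
\]
For an instruction with subscript $k$, the edges in the third row are present only when
$k\nmid j$. The fifth row is a subtraction, since $\gamma\in\{2,8\}$. In every other row the
preimage is a subinterval of the interval of the source, on which $\xi=1+O(1/T)$. These edges are
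therefore zooms when $T$ is large. The low nodes are the $e^-$, so we have a scaling machine,
and the number of its nodes does not depend on $T$.

Write $\bar h$ for $h(1/t)$. We represent a configuration $(q,h)$ of the series machine by the
coordinate $x=\bar h-1$ at $q$. In particular, $1+z^n$ is represented by the value $\xi_n$. For
reachable $h$, Lemma~\ref{lem:series}(3) gives $x=O(1/t)$, and so $\xi=1+O(1/T)$. At a node of
the first two sorts, all outgoing edges are zooms. If such a node is entered with
$\xi=1+O(1/T)$, any scaling performed there must be undone before it can be left.

Suppose that $h=1+\beta'z^a/g$ is reachable at $q$, and follow the edges introduced for $e$.
After $j\geq1$ edges from the first two rows, the coordinate would be
\[ x_j=\frac{t^{\,j-a}}{(\beta/\beta')\,\bar g+\mu t^{-a}}
      =\frac{\beta'}{\beta}\,t^{\,j-a}\,(1+O(1/t)). \]
This estimate is uniform and $\beta'/\beta$ has finitely many possible values, so one bound on
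$T$ suffices for all that follows. We have $x_j\in(-T,T)$ if and only if $j\leq a$. In that case
$x_j=O(1)$, and so $\xi=1+O(1/T)$.

Suppose that $e$ is not a guess. Then $|1/x_j-1|<1/T$ holds if and only if $j=a$ and
$\beta'=\beta$. The new coordinate is then $\bar g+\mu t^{-a}-1$. Hence $q'$ can be reached
exactly when the instruction is enabled, and it is reached with the representation of the
correct result.

Suppose that $e$ is a guess. Then $\beta'=\beta$ by Lemma~\ref{lem:series}(2). Put
$h'=g+\mu z^a$. The node $e^+$ is entered with the value $2t^{a-j}\bar h'-1$, where
$1\leq j\leq a$. After scaling, this has the form $t^b(\omega+O(1/t))$ with $b\in\Int$ arbitrary,
where $\omega=1$ if $j=a$ and $\omega=2$ if $j<a$. As $2\gamma\in\{4,16\}$, the subtraction is
enabled if and only if $b\geq1$, and its result is again $t^b(\omega+O(1/t))$. The last edge can
be taken if and only if $\omega=1$ and the factor $t^b$ has been scaled away. The resulting
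coordinate is
\[ \tfrac12\bigl((2\bar h'-1-2\gamma t^{-b})-1\bigr)=\bar h'-\gamma t^{-b}-1. \]
So the possible outcomes represent exactly the series $h'-\gamma z^b$ with $b\geq1$.

By induction, the configurations reachable at nodes of the series machine are, up to scaling,
the representations of its reachable configurations. Every value met along the way is a power of
$t$ times $1+O(1/T)$ or $2+O(1/T)$, so the machine is tame. The statement about $\qout$ follows
from Lemma~\ref{lem:series}(1).
\end{proof}

\subsection{From Real Numbers to Nonnegative Matrices}

We now represent $\xi$ by the three coefficients of the polynomial $-(X-\xi)^2$. Passing to
squares in order to test a number by an inequality is a familiar device for probabilistic
automata~\cite{Claus,BC03,Rote}. The additional task here is to remove the graph without adding
a coordinate. Tameness leaves most positive numbers unused, so each node can be given a scale of
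its own. This alone does not suffice, because a long sequence of subtractions taken out of turn
could move a number from one scale to another. We therefore let each subtraction also halve the
middle coefficient. The next zoom can undo one such halving, but not two.

In the following statement coordinates are numbered $0,1,2$, and products may be empty.

\begin{propn}\label{prop:matrices}
There exist a finite set $\Gen$ of invertible nonnegative rational $3\times3$ matrices, a rational
column vector $f$ whose entries have signs $(-,+,-)$, and a computable sequence of positive rational
row vectors $u_1,u_2,\ldots$ such that
\begin{enumerate}
\item $(Gf)_0\leq0$ for every product $G$ of matrices in $\Gen$, and
\item $n\in\Halt$ if and only if $u_nGf>0$ for some product $G$ of matrices in $\Gen$.
\end{enumerate}
\end{propn}

\begin{proof}
Take the machine of Proposition~\ref{prop:scaling}, with its nodes numbered $1,\ldots,N$, and with
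$T$ so large that $t\geq100^{2^{N+1}+1}$. Then, for integers $j$ and $\delta$,
\begin{equation}\label{eq:sep}
 0<|\delta|\leq2^{N+1}\quad\text{implies}\quad t^j100^{\delta}\notin(1/100,\,100).
\end{equation}
Reachability will always mean reachability from $(\qin,\xi_1)$.

\emph{Vectors as polynomials.} Identify a column vector $v$ with the polynomial $v_0+v_1X+v_2X^2$,
and define its polar form by
\[ v(\alpha,\alpha')=v_0+v_1\frac{\alpha+\alpha'}2+v_2\,\alpha\alpha'. \]
Call $v$ \emph{dead} if all its entries are nonpositive. Call it \emph{mute} if
$v(\alpha,\alpha')\leq0$ for all $\alpha,\alpha'\in[1/3,3]$. Dead vectors are mute, and nonnegative
matrices take dead vectors to dead vectors. We write $v\sim v'$ when $v$ is a positive multiple of
$v'$. For $\xi,\eta>0$ put
\[ P_{\xi,\eta}=-\xi^2+2\eta\xi X-X^2,\qquad\text{so that}\qquad
   P_{\xi,\eta}(\alpha,\alpha')=\eta\xi(\alpha+\alpha')-\xi^2-\alpha\alpha'. \]
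In particular $P_{\xi,1}=-(X-\xi)^2$. We record two sufficient conditions for being mute.
\begin{itemize}
\item[(a)] If $\eta\leq1/2$, then $P_{\xi,\eta}$ is mute. Indeed, for $\alpha,\alpha'\in[1/3,3]$ we
have $\xi^2+\alpha\alpha'\geq2\xi\sqrt{\alpha\alpha'}\geq\frac35\xi(\alpha+\alpha')$.
\item[(b)] If $\eta\leq2$ and $\xi\notin(1/12,12)$, then $P_{\xi,\eta}$ is mute. Indeed,
$2\xi(\alpha+\alpha')$ is at most $\xi^2$ when $\xi\geq12$, and at most $\alpha\alpha'$ when
$\xi\leq1/12$.
\end{itemize}

\emph{Edges as matrices.} Let $e$ be a zoom $B:J\to(0,\infty)$. Its inverse has the form
$B^{-1}(X)=(\alpha+\alpha'\theta X)/(1+\theta X)$, where $\alpha,\alpha'$ are the endpoints of $J$
in some order and $\theta>0$. These three numbers are rational. Let $L_e$ substitute $B^{-1}(X)$ for
$X$ and multiply by $(1+\theta X)^2$. Explicitly,
\[ L_ev=v(\alpha,\alpha)+2\theta\,v(\alpha,\alpha')\,X+\theta^2\,v(\alpha',\alpha')\,X^2. \]
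If $e$ is a subtraction of $\kappa$, let $L_e$ substitute $X+\kappa$ for $X$. In both cases $L_e$ is
an invertible nonnegative rational matrix. These matrices act as follows.
\begin{itemize}
\item[(c)] For a zoom, $L_e$ takes mute vectors to dead vectors. Moreover
$L_eP_{\xi,1}=-\bigl((\alpha-\xi)+(\alpha'-\xi)\theta X\bigr)^2$. This is a positive multiple of
$P_{B(\xi),1}$ if $\xi\in J$, and is dead otherwise.
\item[(d)] For a subtraction, $L_eP_{\xi,1}$ equals $P_{\xi-\kappa,1}$ if $\xi>\kappa$, and is dead
otherwise. More generally, if $\eta\leq1$, then $L_eP_{\xi,\eta}$ is dead or equals some
$P_{\xi',\eta'}$ with $\eta'\leq\eta$. To see this, note that the roots of $P_{\xi,\eta}$ are
conjugate, and that $\eta$ is the cosine of their argument. The substitution moves them to the left.
If their real part is then nonpositive the result is dead, and otherwise the cosine has not increased.
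\end{itemize}

\emph{The generators.} For a node $q$, let $\rho_q=100^{2^q}$. Let $\lambda_q=1$ if $q$ is high and
$\lambda_q=1/2$ if $q$ is low. Put $C_q=\diag(\rho_q^2,\lambda_q\rho_q,1)$ and $D=\diag(t^2,t,1)$, so that
\[ C_qP_{\xi,\eta}=P_{\rho_q\xi,\,\lambda_q\eta},\qquad DP_{\xi,\eta}=P_{t\xi,\,\eta}. \]
The set $\Gen$ consists of $D$, $D^{-1}$, and the matrix $C_{q'}L_eC_q^{-1}$ for each edge $e$ from
$q$ to $q'$. Let $f=C_{\qin}P_{\xi_1,1}$. By (c) and (d), following a computation of the machine gives
\begin{equation}\label{eq:complete}
 \text{if $(q,\xi)$ is reachable, then $Gf\sim C_qP_{\xi,1}$ for some product $G$.}
\end{equation}

\emph{Arbitrary products.} We claim that, for every product $G$, the vector $v=Gf$ has the following
two properties.
\begin{itemize}
\item[(i)] It is dead, or is a positive multiple of some $P_{\xi,\eta}$.
\item[(ii)] For each node $r$, either $C_r^{-1}v$ is mute, or $C_r^{-1}v\sim P_{\xi,1}$ with $(r,\xi)$
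reachable.
\end{itemize}
We use induction on the number of factors of $G$ that come from zooms. Write $G=G''G'$, where $G''$
has no such factor, and $G'$ is empty or has such a factor in leftmost position. Then $G'f$ is dead, or
\[ G'f\sim C_qP_{\xi,1}\quad\text{with $q$ high and $(q,\xi)$ reachable.} \]
For empty $G'$ this is the definition of $f$. Otherwise it follows from (c) and the induction
hypothesis~(ii), applied at the source of the leftmost zoom.

Now apply the factors of $G''$ one at a time. If a dead vector appears at any stage, then $v$ is dead
and the claim holds. Assume that none does. Fix a node $r$, and distinguish cases by the number of
subtractions in $G''$. In each case (i) follows from the form of the vectors computed.

\emph{No subtraction.} Here $C_r^{-1}v\sim P_{\zeta,\,1/\lambda_r}$, where $\zeta=t^j\xi\rho_q/\rho_r$
for some $j$. If $r=q$, this is $P_{t^j\xi,1}$ and $(q,t^j\xi)$ is reachable. If $r\neq q$, then
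tameness and~\eqref{eq:sep} give $\zeta\notin(1/12,12)$, and the vector is mute by~(b).

\emph{One subtraction.} Let it go from $q_1$ to $q_2$, with constant $\kappa$. Since $q$ and $q_1$ are
high, its matrix $L_e$ is applied to a positive multiple of $P_{\xi',1}$, where
$\xi'=t^j\xi\rho_q/\rho_{q_1}$ for some $j$. The result is not dead, so $\xi'>\kappa$. Therefore
\[ C_r^{-1}v\sim P_{\zeta,\,1/(2\lambda_r)},\qquad
   \zeta=t^{j'}(\xi'-\kappa)\,\rho_{q_2}/\rho_r \]
for some $j'$. We have
\[ \xi'-\kappa\ \in\ t^{\Int}\cdot(\rho_q/\rho_{q_1})\cdot(1/6,3). \]
If $q_1=q$, this holds by tameness, because $(q_2,\xi'-\kappa)$ is reachable. If $q_1\neq q$, then
tameness and~\eqref{eq:sep} give $\xi'<3/100$ or $\xi'>100/3$. As $4\leq\kappa\leq16$, only the second
is possible, and then $\xi'/2<\xi'-\kappa<\xi'$, which suffices. It follows that
\[ \zeta\in t^{\Int}\cdot100^{\delta}\cdot(1/6,3),\qquad \delta=2^q+2^{q_2}-2^{q_1}-2^r. \]
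If $\delta\neq0$, then $\zeta\notin(1/12,12)$ by~\eqref{eq:sep}, and the vector is mute by~(b).
Suppose that $\delta=0$. The node $q_2$ is low, so it differs from $q$ and from $q_1$. Uniqueness of
binary expansions then gives $q_1=q$ and $r=q_2$. In this case the vector is a positive multiple of
$P_{\zeta,1}$, and $(r,\zeta)$ is reachable.

\emph{Two or more subtractions.} We start with $\eta=1$. Every subtraction goes from a high node to a
low node, so by~(d) its generator multiplies $\eta$ by at most $1/2$. The factors $D^{\pm1}$ do not
change $\eta$. Thus $v$ has $\eta\leq1/4$, and $C_r^{-1}v$ has $\eta\leq1/2$. It is mute by~(a).

This proves the claim, and (i) gives statement~(1).

\emph{The row vectors.} The sequence $\xi_n$ is strictly decreasing and lies in $(1,3)$. Given $n$,
compute rationals $1<\alpha_n<\xi_n<\alpha'_n<3$ such that no other term of the sequence lies between
$\alpha_n$ and $\alpha'_n$. Define $u_n$ by
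\[ u_nv=(C_{\qout}^{-1}v)(\alpha_n,\alpha'_n). \]
Its entries are positive rationals. The number
$P_{\xi,1}(\alpha_n,\alpha'_n)=-(\alpha_n-\xi)(\alpha'_n-\xi)$ is positive exactly when
$\alpha_n<\xi<\alpha'_n$. By (ii) and~\eqref{eq:complete}, some product satisfies $u_nGf>0$ if and
only if some value in $(\alpha_n,\alpha'_n)$ is reachable at $\qout$. By
Proposition~\ref{prop:scaling}, this happens if and only if $n\in\Halt$.
\end{proof}

\section{Undecidability and Decidability Results}\label{sec:results}

We now return to model checking. We first recall the results against which ours should be compared.

\subsection{Background}\label{sec:background}

\begin{theorem}[\cite{MP}]\label{thm:mp}
No algorithm decides, for a PO-DTMC $M$ and a rational number $c$, whether
$M\models^\spr EF(\prob_i(p)>c)$.
\end{theorem}

The proof is by reduction from the \emph{strict emptiness problem}, which asks whether a probabilistic
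automaton accepts some word with probability greater than a given cutpoint. The same problem is used
in recent work on probabilistic hyperproperties~\cite{CF26}. The number of hidden states in
Theorem~\ref{thm:mp} is the number of states of the automaton. Bounds on this number were obtained by
Claus~\cite{Claus}, Blondel and Canterini~\cite{BC03} and Hirvensalo~\cite{Hir07}.
Rote~\cite{Rote} proves undecidability for a fixed automaton with seven states, whose initial
distribution is the input, and for six states when acceptance is replaced by rational output values.
These authors also keep the alphabet small, which we do not.

Two results on other models come closer to ours. Daviaud and Ryzhikov~\cite{DR23} show that
universality is undecidable for linear cost register automata with three registers over the
nonnegative rationals. Such an automaton has a finite control as well as its registers, and a further
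coordinate is needed to hold constants. In our terms it corresponds to a chain of width four.

Quartz, Shevchenko, De~Sterck and Liu~\cite{QSDL26} show that mortality is undecidable for
$2\times2$ integer matrices, by way of exact reachability between points of the rational projective
line. Thus it is already known that M\"obius transformations can encode computation. The standard
conversion of an exact reachability problem into strict emptiness uses three dimensions for squaring,
a fourth to make the inequality strict, and a fifth to make the matrices stochastic.
Propositions~\ref{prop:scaling} and~\ref{prop:matrices} avoid the last two steps, because the
simulation has an open target and nonnegative matrices from the outset.

\subsection{Three Hidden States}

\begin{theorem}\label{thm:three}
Let $c\in(0,1)$ be rational. There is a fixed hidden Markov model with three hidden states such that
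it is undecidable, given a rational initial distribution $\nu$, whether
\[ M_\nu\models^\spr EF(\prob_i(p)>c). \]
The problem is complete for the recursively enumerable sets.
\end{theorem}

\begin{proof}
Take $\Gen$, $f$ and the $u_n$ from Proposition~\ref{prop:matrices}. Let $F=\{1\}$, so that
$f_c=(-c,1-c,-c)^{\mathsf T}$. The vectors $f$ and $f_c$ have the same signs, so $Wf=f_c$ for a
diagonal matrix $W$ with positive rational diagonal entries.

The alphabet is $\Gen\cup\{\#\}$. For $G\in\Gen$ put $A(G)=\varepsilon WGW^{-1}$, where
$\varepsilon>0$ is rational and small enough that each row sum of $\sum_{G\in\Gen}A(G)$ is less than
$1$. Let $A(\#)$ contain the missing probabilities in column $0$, and be zero elsewhere. This defines
a hidden Markov model. Let $\nu_n$ be the normalization of the positive vector $u_nW^{-1}$. We show
that the formula holds in $M_{\nu_n}$ if and only if $n\in\Halt$.

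For a word $G_1\ldots G_m$ without $\#$, the left side of~\eqref{eq:test} is a positive multiple of
$u_nG_1\cdots G_mf$. For a word that contains $\#$, apply to $f_c$ the matrices of the letters that
follow its last $\#$. By Proposition~\ref{prop:matrices}(1), entry $0$ of the resulting vector is
nonpositive. Multiplication by $A(\#)$ makes all entries nonpositive, and the remaining matrices
preserve this. Such a word cannot satisfy~\eqref{eq:test}. By Proposition~\ref{prop:matrices}(2),
some word satisfies~\eqref{eq:test} if and only if $n\in\Halt$.

In particular, the formula fails if $n\notin\Halt$. If $n\in\Halt$, take a word $G_1\ldots G_m$ that
satisfies~\eqref{eq:test}. The matrix $A(G_1)\cdots A(G_m)$ is nonnegative and invertible, so each of
its rows has a positive entry. The word can therefore be emitted from every initial state, and the
formula holds.

Finally, the problem is recursively enumerable, since one can search for a finite witnessing path
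from each initial state.
\end{proof}

In the model just constructed, the probability of emitting a letter depends on the hidden state, so
the model is not a probabilistic automaton. Turakainen's method~\cite{Tur69} yields an automaton at
the price of one more state. We include the short argument.

\begin{corollary}\label{cor:pfa}
There is a fixed probabilistic automaton with four states, one of them accepting, such that it is
undecidable, given a rational initial distribution, whether some word is accepted with probability
greater than $1/2$.
\end{corollary}

\begin{proof}
On the space of row vectors $x$, choose rational linear coordinates of which the first is $xf$. Let
$\Delta$ be the tetrahedron whose vertices have coordinates $(1,0,0)$, $(-1,1,0)$, $(-1,0,1)$ and
$(-1,-1,-1)$. The origin is in its interior. For a small rational $\varepsilon>0$, all the maps
$x\mapsto\varepsilon xG$ with $G\in\Gen$ therefore send $\Delta$ into itself. In barycentric
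coordinates they are rational stochastic $4\times4$ matrices. Make the first vertex accepting. Its
barycentric coordinate at $x$ is $(1+xf)/2$. If we start from a positive rational multiple of $u_n$
that lies in $\Delta$, a word $G_1\ldots G_m$ is accepted with probability greater than $1/2$ exactly
when $u_nG_1\cdots G_mf>0$. Now apply Proposition~\ref{prop:matrices}(2).
\end{proof}

\subsection{Two Hidden States}

The number three in Theorem~\ref{thm:three} cannot be lowered. When the agent hesitates between at
most two states, its belief is a single number that is updated monotonically, and a standard argument
with convex invariants applies.

\begin{theorem}\label{thm:two}
It is decidable, given a PO-DTMC $M$ of width at most two and a rational number $c$, whether
$M\models^\spr EF(\prob_i(p)>c)$. In particular, this is decidable for hidden Markov models with at
most two hidden states.
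\end{theorem}

\begin{proof}
By adding states that are never entered, we may assume that each state $s$ shares its observation
with exactly one other state $\tilde s$. To a path ending in $s$, associate the probability
$x\in(0,1]$ that the agent then assigns to $s$. The value of $\prob_i(p)$ is a function $\ell_s(x)$,
equal to $0$, $1$, $x$ or $1-x$ according to the truth values of $p$ at $s$ and $\tilde s$. If the
path is extended to a state $r$ with $PT(s,r)>0$, Bayes' rule replaces $x$ by
\[ g_{s,r}(x)=\frac{w_r(x)}{w_r(x)+w_{\tilde r}(x)},\qquad\text{where}\quad
   w_y(x)=x\,PT(s,y)+(1-x)\,PT(\tilde s,y). \]
This is a quotient of affine functions that are positive on $(0,1]$. It is therefore a monotone map
of $(0,1]$ into itself.

Fix $s_0$ with $PI(s_0)>0$, and put $x_0=PI(s_0)/(PI(s_0)+PI(\tilde s_0))$. We claim that no path
from $s_0$ leads to $\prob_i(p)>c$ if and only if there are intervals $K_s\subseteq(0,1]$, possibly
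empty, such that
\begin{enumerate}
\item $x_0\in K_{s_0}$,
\item $g_{s,r}(K_s)\subseteq K_r$ whenever $PT(s,r)>0$, and
\item $\ell_s(x)\leq c$ for all $s$ and all $x\in K_s$.
\end{enumerate}
Given such intervals, induction on the length of a path from $s_0$ to $s$ shows that its value lies
in $K_s$, and (3) applies. Conversely, let $K_s$ be the convex hull of the values of all paths from
$s_0$ to $s$. Then (1) is clear, (2) holds because $g_{s,r}$ is monotone, and (3) holds because
$\ell_s$ is affine.

A nonempty interval is specified by two real endpoints and a choice of which of them it contains. The
existence of the $K_s$ is thus expressed by a first order sentence about the ordered field of real
numbers, and the truth of such sentences is decidable~\cite{Tarski}. It remains to apply this test to
each $s_0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For an agent with synchronous perfect recall, and with no bound on the number of observations, model
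checking $EF(\prob_i(p)>c)$ becomes undecidable at exactly three hidden states. The boundary is the
same if the amount of hidden information is measured by the width of the chain.

Our construction does not determine how few observations suffice with three hidden states. Nor does
it settle the strict emptiness problem for probabilistic automata with three states, which lies
between Theorem~\ref{thm:two} and Corollary~\ref{cor:pfa}. In that problem beliefs are updated by
affine maps, whereas our simulation makes use of the projective maps that arise from conditioning.

\end{document}
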